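\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{discussion}{Discussion}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Rs}{R_{\mathrm{sum}}}

\begin{document}
\title{On the Optimal Mappings in Marton's Sum-Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the mappings from auxiliary random variables to channel inputs that are optimal in Marton's sum-rate, for irreducible broadcast channels with positive transition probabilities. Gohari, El Gamal and Anantharam proved that such a mapping has an extreme profile vector. We strengthen their theorem and prove a converse: a table is a sub-table of an optimal mapping for some such channel if and only if its profile vector is extreme. We then consider the maximization of $I(U;Y)+I(V;Z)-I(U;V)$ at a fixed input distribution. For every input alphabet of size $n\geq 7$, we show that $U$ and $V$ may both need $n$ values, which matches the known upper bound.
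\end{abstract}

\section{Introduction}
Let $q(y,z|x)$ be a two-receiver broadcast channel with finite alphabets $\cX$, $\mathcal{Y}$ and $\mathcal{Z}$. The largest sum-rate in Marton's inner bound \cite{Marton} is
\begin{equation}
\Rs=\max_{p(u,v,w,x)}\ \min\{I(W;Y),I(W;Z)\}+I(U;Y|W)+I(V;Z|W)-I(U;V|W).\label{eq:sum}
\end{equation}
Conditioned on any value of $W$, a maximizer of (\ref{eq:sum}) solves the following problem for the input distribution $p(x|w)$:
\begin{equation}
T(p(x))=\max_{p(u,v|x)}\Phi,\qquad \Phi=I(U;Y)+I(V;Z)-I(U;V).\label{eq:T}
\end{equation}
Both maxima are attained, and in (\ref{eq:T}) one may take $|\cU|,|\cV|\leq|\cX|$ and $X=\xi(U,V)$ for some mapping $\xi$ \cite{GA}. We picture $\xi$ as a table with rows $u$ and columns $v$. Marton's bound is now known to fall short of the capacity region for some channels \cite{HLL}, and the counterexample was found by studying the optimal tables. This paper asks what these tables can look like.

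\emph{Conditions on the maximizers:} Gohari, El Gamal and Anantharam \cite[Theorem 1]{GEA} considered irreducible channels with positive transition probabilities, and maximizers of (\ref{eq:T}) in which $X=\xi(U,V)$. They proved that $p(u,v)>0$, that the profile vector of $\xi$ is extreme, and that $\log p(u,v)$ is a maximum over $x$ of a row term plus a column term. In particular, no XOR pattern can appear in the table. For the same channels we prove a stronger statement, which does not assume that $X$ is a function of $(U,V)$.

\emph{The sub-tables that occur:} Later work looked for more restrictions. An input symbol cannot fill both an entire row and an entire column \cite{GNA}. It was conjectured in \cite{GLN} that, in Marton's bound, the cells carrying a given symbol can always be taken to form a rectangle. Liu and Huang \cite{LH} refuted this with computer-certified ternary examples whose table is $\left(\begin{smallmatrix}0&1\\2&0\end{smallmatrix}\right)$. Our main result determines all the sub-tables that can occur for irreducible channels with positive transition probabilities: they are exactly the tables with an extreme profile vector. Each of them is in fact present in \emph{every} maximizer of (\ref{eq:sum}) for a suitable channel. The construction is analytic and uses no input constraint.

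\emph{The size of the table:} For binary inputs, $T=\max\{I(X;Y),I(X;Z)\}$ \cite{NWG}. Equivalently, one may take $|\cU|+|\cV|\leq 3$ in (\ref{eq:T}). The question of how this extends to larger alphabets was raised in \cite{GEA}. When $W$ is present, as in (\ref{eq:sum}), the bound $|\cU|+|\cV|\leq|\cX|+1$ holds for each value of $W$ \cite{AGN}, and this is the natural candidate for an extension. We show that it fails for (\ref{eq:T}) for every $|\cX|\geq3$. For $|\cX|\geq7$, we show that $U$ and $V$ may need $|\cX|$ values simultaneously.

Section \ref{sec:main} states the results and Section \ref{sec:proofs} proves them. Three lemmas used there are proved in the appendices.

\section{Main Results}\label{sec:main}
Logarithms are natural. Auxiliary random variables have arbitrary finite alphabets, from which values of probability zero are removed. The same convention applies after conditioning on $W=w$. A channel is \emph{positive} if $q(y|x)>0$ and $q(z|x)>0$ for all $x,y,z$. It is \emph{irreducible} if the pairs $(q_{Y|x},q_{Z|x})$, $x\in\cX$, are distinct.

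\subsection{Conditions on the maximizers}
The notion of a profile is taken from \cite{GEA}.

\begin{definition}
A \emph{table} is a mapping $\tau$ from $\cI\times\cJ$ onto $\cS$, where all three sets are finite. The \emph{profile vector} of a mapping lists how often each symbol appears in each row and in each column. The table $\tau$ is \emph{extreme} if its profile vector is not a convex combination of the profile vectors of other mappings $\cI\times\cJ\to\cS$. A \emph{certificate} for $\tau$ is a pair of real functions $F(i,s)$, $G(j,s)$ such that, for all $i$ and $j$, the symbol $\tau(i,j)$ is the unique maximizer of $F(i,s)+G(j,s)$ over $s\in\cS$.
\end{definition}

\begin{lemma}\label{lem:cert}
A table is extreme if and only if it has a certificate.
\end{lemma}

\begin{theorem}\label{thm:nec}
Let the channel be positive and irreducible, let $p(x)>0$ for all $x$, and let $p(u,v|x)$ be any maximizer of (\ref{eq:T}). Then $p(u,v)>0$ for all $u,v$. Put
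\begin{align*}
f_u(x)&=\sum_y q(y|x)\log p(u,y),\qquad g_v(x)=\sum_z q(z|x)\log p(v,z),\\
h(x)&=\min_{u,v}\,[\log p(u,v)-f_u(x)-g_v(x)],\\
\sigma(u,v,x)&=\log p(u,v)-f_u(x)-g_v(x)-h(x).
\end{align*}
The following statements hold.
\begin{itemize}
\item For every $u$ and every pmf $\mu(v,x)$, with $\mu_Y$ the output distribution induced by $\mu$,
\begin{equation}
\E_\mu\,\sigma(u,V,X)\geq D(\mu_Y\|p_{Y|u})-D(\mu_V\|p_{V|u}).\label{eq:row}
\end{equation}
The same is true with $(U,Y)$ and $(V,Z)$ exchanged.
\item There is a mapping $\xi$ with $X=\xi(U,V)$. If $x_0=\xi(u,v)$, then $\sigma(u,v,x_0)=0$, and for every $x\neq x_0$,
\begin{equation}
\sigma(u,v,x)\geq\tfrac12\max\big\{p(v|u)\|q_{Y|x}-q_{Y|x_0}\|_1^2,\ p(u|v)\|q_{Z|x}-q_{Z|x_0}\|_1^2\big\}>0.\label{eq:margin}
\end{equation}
\item The functions $F(u,x)=f_u(x)+h(x)$ and $G(v,x)=g_v(x)$ form a certificate for $\xi$. Hence $\xi$ is extreme, and
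\begin{equation}
\log p(u,v)=\max_x\,[F(u,x)+G(v,x)].\label{eq:weights}
\end{equation}
\end{itemize}
\end{theorem}

\begin{discussion}
The positivity of $p(u,v)$, the extremality of $\xi$, and the fact that (\ref{eq:weights}) holds with the maximum attained at $\xi(u,v)$ make up \cite[Theorem 1]{GEA}. A determinism statement for the dual form of (\ref{eq:sum}) appears in \cite[Lemma 3]{LH}. The additions here are (\ref{eq:row}) and (\ref{eq:margin}).

These additions exclude more candidates. The choice $V=X$ with $U$ constant satisfies all the conclusions of \cite[Theorem 1]{GEA} on every positive channel. For this choice, (\ref{eq:row}) with $\mu=p_V\times\delta_x$ requires
\[
\sum_{x'}p(x')D(q_{Z|x}\|q_{Z|x'})\geq D(q_{Y|x}\|p_Y)\quad\text{for all }x.
\]
This fails, for instance, if $Z$ is independent of $X$ and $Y$ is not.

Theorem \ref{thm:nec} applies to any maximizer of (\ref{eq:sum}) conditioned on $W=w$, once the input alphabet is restricted to the support of $p(x|w)$. We write $\xi^{(w)}$ for the resulting mapping.
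\end{discussion}

\subsection{The sub-tables that occur}
\begin{definition}
A table $\tau$ \emph{occurs} in a mapping $\xi:\cU\times\cV\to\cX$ if there are injections $i\mapsto u_i$, $j\mapsto v_j$ and $s\mapsto x_s$ such that $\xi(u_i,v_j)=x_{\tau(i,j)}$ for all $i,j$.
\end{definition}

The main theorem of the paper is the following.

\begin{theorem}\label{thm:main}
For a table $\tau:\cI\times\cJ\to\cS$, the following are equivalent.
\begin{itemize}
\item $\tau$ is extreme.
\item For some positive irreducible channel and some $p(x)$, $\tau$ occurs in the mapping of some maximizer of (\ref{eq:T}).
\item For some positive irreducible channel, $\tau$ occurs in $\xi^{(w)}$ for every maximizer of (\ref{eq:sum}) and every $w$.
\end{itemize}
Moreover, let $(F,G)$ be any certificate for $\tau$, let $\eta>0$, and put $M=\max\{17,|\cI|+|\cJ|+|\cS|\}$. The channel in the third bullet can be chosen with $|\cX|\leq3M+1$ and $|\mathcal{Y}|=|\mathcal{Z}|=M+1$, so that for every maximizer and every $w$ there is an occurrence satisfying
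\begin{equation}
\Big|\log p(u_i,v_j|w)-\max_s\,[F(i,s)+G(j,s)]-\zeta_i-\zeta'_j\Big|\leq\eta\quad\text{for all }i,j,\label{eq:approx}
\end{equation}
for some real numbers $\zeta_i$ and $\zeta'_j$.
\end{theorem}

\begin{corollary}\label{cor:shape}
Let $\Omega$ be any non-empty subset of $\cI\times\cJ$. There is a positive irreducible channel such that, for every maximizer of (\ref{eq:sum}) and every $w$, one can find distinct rows $u_i$, distinct columns $v_j$ and a symbol $x$ with $\{(i,j):\xi^{(w)}(u_i,v_j)=x\}=\Omega$.
\end{corollary}

\begin{discussion}
Theorem \ref{thm:main} closes the search for sub-tables that are forbidden for all channels in this class. Corollary \ref{cor:shape} shows that the cells of one symbol can contain any pattern at all. The pattern found in \cite{LH} for the dual problem is the $2\times2$ diagonal.

By (\ref{eq:approx}), the description (\ref{eq:weights}) of the probabilities on a sub-table is also complete, up to closure and up to row and column factors. Such factors cannot be prescribed for all maximizers, because splitting a row into two proportional rows gives another maximizer.

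The theorem concerns sub-tables, and we do not characterize the tables that can be the \emph{whole} mapping. For example, the binary AND table is extreme and therefore occurs, although it is excluded as a whole mapping \cite{NWG,GNA}.
\end{discussion}

\subsection{The size of the table}
\begin{theorem}\label{thm:size}
The following hold for problem (\ref{eq:T}).
\begin{itemize}
\item For every $n\geq2$, there are a positive irreducible channel with $|\cX|=n$ and an input distribution for which every maximizer has $|\cU|\geq n-1$ and $|\cV|\geq n$.
\item For every $n\geq7$, there are such a channel and input distribution for which every maximizer has $|\cU|\geq n$ and $|\cV|\geq n$.
\end{itemize}
\end{theorem}

\begin{discussion}
Consider the smallest bound on $|\cU|+|\cV|$ that suffices in (\ref{eq:T}) for all channels with $n$ inputs. It equals $3$ for $n=2$ by \cite{NWG}. By Theorem \ref{thm:size} and \cite{GA}, it equals $2n$ for every $n\geq7$. For $3\leq n\leq6$ it is $2n-1$ or $2n$, and we have not determined which. Thus the bound $n+1$ of \cite{AGN} depends in an essential way on the presence of $W$.
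\end{discussion}

\section{Proofs}\label{sec:proofs}
\begin{IEEEproof}[Proof of Lemma \ref{lem:cert}]
A point lies outside the convex hull of finitely many points if and only if some linear functional is strictly larger at it than at each of them. The linear functionals of the profile vector of a mapping $\tau'$ are the sums $\sum_{i,j}[F(i,\tau'(i,j))+G(j,\tau'(i,j))]$. Such a sum can be maximized cell by cell. So $\tau$ is its unique maximizer if and only if $(F,G)$ is a certificate.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Theorem \ref{thm:nec}]
We have
\begin{equation}
\Phi=H(Y)+H(Z)+H(UV)-H(UY)-H(VZ),\label{eq:expand}
\end{equation}
and the first two terms are fixed. We start with two perturbations from \cite{GEA}, neither of which needs $X$ to be a function of $(U,V)$. All $p(u,y)$ and $p(v,z)$ are positive. If $p(u,v)=0$, moving mass $\epsilon$ to $(u,v,x)$ from a point $(u',v',x)$ of the support increases $\Phi$ by $\epsilon\log(1/\epsilon)+O(\epsilon)$. Hence $p(u,v)>0$. The derivative of the last three terms of (\ref{eq:expand}) with respect to $p(u,v,x)$ is then $1-h(x)-\sigma(u,v,x)$. Mass can be moved between triples with the same $x$, and $\min_{u,v}\sigma(u,v,x)=0$. Therefore $\sigma=0$ on the support of $p(u,v,x)$.

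For the \textbf{first bullet}, add a new row $u^*$ with $p(u^*,v,x)=\epsilon\mu(v,x)$, and multiply each old entry $p(u,v,x)$ by $1-\epsilon\mu(x)/p(x)$. This preserves $p(x)$. The new row contributes exactly $\epsilon[H(\mu_V)-H(\mu_Y)]$ to $H(UV)-H(UY)$. To first order, it contributes $\epsilon[1+\E_\mu g_V(X)]$ to $-H(VZ)$, and the change in the old entries contributes $-\epsilon[1-\E_\mu h(X)]$ to $\Phi$. Optimality gives
\[
H(\mu_Y)-H(\mu_V)-\E_\mu[g_V(X)+h(X)]\geq0.
\]
Since $\sigma(u,v,x)=\log p(v|u)-\sum_yq(y|x)\log p(y|u)-g_v(x)-h(x)$, the left side equals
\[
\E_\mu\,\sigma(u,V,X)-D(\mu_Y\|p_{Y|u})+D(\mu_V\|p_{V|u}).
\]
This proves (\ref{eq:row}). The argument for columns is the same.

For the \textbf{second bullet}, suppose $p(u,v,x_0)>0$ and $x\neq x_0$. Obtain $\mu$ from $p_{VX|u}$ by moving all the mass at $(v,x_0)$ to $(v,x)$. Then $\mu_V=p_{V|u}$, and (\ref{eq:row}) together with Pinsker's inequality gives
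\[
p(v,x_0|u)\,\sigma(u,v,x)\geq\tfrac12\,p(v,x_0|u)^2\,\|q_{Y|x}-q_{Y|x_0}\|_1^2.
\]
The analogous bound holds for $Z$. By irreducibility $\sigma(u,v,x)>0$, so $p(u,v,x)=0$. Thus $X$ is a function of $(U,V)$, and the two bounds become (\ref{eq:margin}).

The \textbf{third bullet} follows from the second and Lemma \ref{lem:cert}.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
The third bullet implies the second by conditioning on $W=w$. The second implies the first, because the certificate in Theorem \ref{thm:nec} restricts to a certificate for any sub-table. It remains to start from a certificate $(F,G)$ and construct a channel satisfying the third bullet and (\ref{eq:approx}).

The idea is to begin with a deterministic channel whose optimal table leaves an $M\times M$ block unused. We add the symbols of $\cS$, made so noisy that they are useless in the limit. A little noise on the original symbols then forces the block to be filled, and we tune this noise so that it is filled according to $(F,G)$.

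\emph{The channel.} Regard $\cI$, $\cJ$ and $\cS$ as disjoint subsets of $\cM=\{1,\dots,M\}$. Both output alphabets are $\{0,\dots,M\}$. Let
\[
\cE=\{(y,z):y=0\text{ or }z=0\},\qquad N=|\cE|=2M+1.
\]
The uniform pmf on $\cE$ has both marginals equal to $r$, where $r(0)=(M+1)/N$ and $r(y)=1/N$ for $y\in\cM$. For $t,y\in\cM$, let $C(t,y)$ equal $F(t,y)$ on $\cI\times\cS$, $G(t,y)$ on $\cJ\times\cS$, and $0$ elsewhere.

Take a small $\theta>0$ and put $\epsilon=e^{-1/\theta^2}$. Define pmfs $k_0,\dots,k_M$ on $\{0,\dots,M\}$ by setting, for $y\neq t$,
\[
k_t(y)=\begin{cases}\epsilon^3&\text{if $t=0$ or $y=0$},\\ \epsilon\,e^{C(t,y)/\theta}&\text{otherwise},\end{cases}
\]
and placing the remaining mass at $y=t$. The input alphabet is the disjoint union of $\cE$ and $\cS$, and the outputs are conditionally independent given the input.
\begin{itemize}
\item On input $(t,t')\in\cE$, $Y$ has pmf $k_t$ and $Z$ has pmf $k_{t'}$.
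\item On input $s\in\cS$, both outputs have pmf $(1-\theta-\epsilon^3)\,\mathrm{Unif}(\cM)+\theta\delta_s+\epsilon^3\delta_0$.
\end{itemize}
For small $\theta$ the channel is irreducible, and all $q(y|x)$ and $q(z|x)$ are at least $\epsilon^3$. Below, $\theta\to0$ with $M,F,G$ fixed. All estimates are uniform over maximizers and over $u,v,w$. Note that $k_t(y)=\epsilon^{1+o(1)}$ for distinct $t,y\in\cM$.

For positive vectors $a,b$ indexed by $\{0,\dots,M\}$, put
\[
\Lambda_x(a,b)=\prod_ya(y)^{q(y|x)}\prod_zb(z)^{q(z|x)},
\]
\[
\|a\|=\max_ya(y),\qquad d(a)=\sum_ya(y)-\|a\|,\qquad\gamma(a)=\prod_{y\in\cM}a(y)^{1/M}.
\]
The weighted AM--GM inequality gives
\begin{equation}
\Lambda_x(a,b)\leq o(1)\|a\|\|b\|+\begin{cases}a(y)b(z)&\text{if }x=(y,z)\in\cE,\\ \gamma(a)\gamma(b)&\text{if }x\in\cS.\end{cases}\label{eq:amgm}
\end{equation}
For a family of non-negative numbers, the sum minus the maximum does not increase when members are deleted. Apply this to the numbers $a(y)b(z)$, $(y,z)\in\cE$, keeping only those with $z=0$, or only those with $y=0$. Together with (\ref{eq:amgm}), this yields
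\begin{equation}
\max_x\Lambda_x(a,b)\leq\sum_{(y,z)\in\cE}a(y)b(z)-\max\{d(a)b(0),\,a(0)d(b)\}+\gamma(a)\gamma(b)+o(1)\|a\|\|b\|.\label{eq:cell}
\end{equation}
The next lemma is proved in Appendix \ref{app:key}.

\begin{lemma}\label{lem:key}
Let $(a_u)$ and $(b_v)$ be finite families of positive vectors whose sums $\alpha=\sum_ua_u$ and $\beta=\sum_vb_v$ satisfy $\sum_yr(y)\alpha(y)^2=\sum_zr(z)\beta(z)^2=1$. Put
\[
\Delta_1=\tfrac12\sum_{(y,z)\in\cE}(\alpha(y)-\beta(z))^2,\qquad
\Delta_2=\tfrac12\beta(0)\sum_ud(a_u)+\tfrac12\alpha(0)\sum_vd(b_v).
\]
Then, uniformly over such families,
\[
\sum_{u,v}\max_x\Lambda_x(a_u,b_v)\leq N-\tfrac12(\Delta_1+\Delta_2)+o(1).
\]
Also, $\big(\sum_v\gamma(b_v)\big)^2=O\big(\sum_vd(b_v)\big)$.
\end{lemma}

\emph{Step 1: the optimal value.} Let $L$ be the objective in (\ref{eq:sum}) with the minimum replaced by $\frac12I(W;Y)+\frac12I(W;Z)$. The channel is unchanged if we exchange the receivers and reverse the pairs in $\cE$. Given any distribution, use a fair coin to choose between it and its mirror image, and append the coin to $W$. The resulting sum-rate is at least $L$. Hence $L\leq\Rs$ always, and every maximizer of (\ref{eq:sum}) also maximizes $L$, with value $\Rs$. Taking $W$ constant and $(U,V)=X$ uniform on $\cE$ shows that $\Rs\geq\log N-o(1)$.

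Fix a maximizer. For each $w$ define
\[
a_u(y)=\frac{p(u,y|w)}{\sqrt{r(y)p(y|w)}},\qquad b_v(z)=\frac{p(v,z|w)}{\sqrt{r(z)p(z|w)}},
\]
with the dependence on $w$ suppressed. Then $\alpha(y)^2=p(y|w)/r(y)$, and similarly for $\beta$, so Lemma \ref{lem:key} applies. Expanding the entropies gives
\begin{equation}
\Rs+\tfrac12D(p_Y\|r)+\tfrac12D(p_Z\|r)=\E\log\frac{\Lambda_X(a_U,b_V)}{p(U,V|W)}.\label{eq:identity}
\end{equation}
By Jensen's inequality for each $w$ and Lemma \ref{lem:key}, the right side is at most $\log N+o(1)$. (This is a variational step of the Blahut--Arimoto type; see \cite{GLN} for a related decoupled form of the sum-rate.) Consequently $\Rs\to\log N$, $p_Y\to r$ and $p_Z\to r$.

\emph{Step 2: the first-order conditions.} By Theorem \ref{thm:nec}, $p(u,v|w)>0$ whenever $p(u|w)p(v|w)>0$. For these triples, $L$ is differentiable in $p(u,v,w,x)$. From
\[
L=\tfrac12[H(Y)+H(Z)+H(WY)+H(WZ)]+H(UVW)-H(UWY)-H(VWZ)
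\]
we find that the derivative is $\log[\Lambda_x(a_u,b_v)/p(u,v|w)]+\nu_x-1$, where
\[
\nu_x=\tfrac12\sum_yq(y|x)\log\frac{r(y)}{p(y)}+\tfrac12\sum_zq(z|x)\log\frac{r(z)}{p(z)}=o(1).
\]
At a maximizer, the derivative takes its largest value at every point of the support. That value equals its expectation, which is $\Rs-1$ by (\ref{eq:identity}). Hence
\begin{equation}
e^{\Rs}\,p(u,v|w)=\max_x\,e^{\nu_x}\Lambda_x(a_u,b_v),\label{eq:kkt}
\end{equation}
and the maximum is attained at $\xi^{(w)}(u,v)$.

Fix $w$ from now on, and write $\xi=\xi^{(w)}$. Summing (\ref{eq:kkt}) over $u,v$ and using Lemma \ref{lem:key} shows that $\Delta_1,\Delta_2\to0$. The bipartite graph $\cE$ is connected, so all entries of $\alpha$ and $\beta$ differ by $o(1)$. By the normalization they all tend to $1$. Thus $p_{Y|w}\to r$ and $p_{Z|w}\to r$. It also follows that $\sum_vd(b_v)\to0$, and therefore $\sum_v\gamma(b_v)\to0$.

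Let $P_u=p_{Y|u,w}$, $Q_v=p_{Z|v,w}$ and $\rho(u,v)=p(u,v|w)/[p(u|w)p(v|w)]$. Then (\ref{eq:kkt}) reads
\begin{equation}
\rho(u,v)=\max_x\,\kappa_x\Lambda_x(P_u,Q_v),\quad\text{attained at }x=\xi(u,v).\label{eq:rho}
\end{equation}
Here $\kappa_x=(1+o(1))/[N\Lambda_x(r,r)]$ does not depend on $u$ or $v$. Each $\kappa_x$ has a positive limit. The limit is $N$ for $x\in\cS$, and is at most $N/(M+1)$ for $x\in\cE$.

\emph{Step 3: every row has a type.} Fix $u$, sum (\ref{eq:kkt}) over $v$, and use (\ref{eq:cell}) and $\sum_v\gamma(b_v)\to0$:
\[
(N+o(1))\,p(u|w)\leq\sum_{(y,z)\in\cE}a_u(y)\beta(z)-d(a_u)\beta(0)+o(1)\|a_u\|.
\]
Since $a_u(y)=(1+o(1))\,p(u|w)P_u(y)/r(y)$, the sum on the right is $(N+o(1))\,p(u|w)$. Thus $d(a_u)=o(p(u|w))$, which means that one entry of $P_u$ is $1-o(1)$. We call its index the \emph{type} of $u$. This holds for every row, however small its probability. Columns have types in the same way.

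Since $p_{Y|w}\to r$, the rows of type $t$ have total probability $r(t)+o(1)$, and likewise for columns. In particular every type is present. Call a row or column \emph{inner} if its type is not $0$, and call a cell inner if its row and its column are inner.

\emph{Step 4: the inner cells.} Let $u$ have type $t\neq0$. If $v$ has type $0$, then $\Lambda_{(t,0)}(P_u,Q_v)\to1$. Indeed, $P_u(t)$ and $Q_v(0)$ tend to $1$, and every other factor has base at least $\epsilon^3$ and exponent at most $\epsilon^{1+o(1)}$. By (\ref{eq:amgm}), $\Lambda_x(P_u,Q_v)\to0$ for all other $x$. So $\xi(u,v)=(t,0)$.

Let $\rho^*$ be the largest value of $\rho$ on the inner cells. By (\ref{eq:amgm}) and (\ref{eq:rho}), $\rho^*\to0$. The inner cells have conditional probability at most $\rho^*$ in row $u$, so
\begin{equation}
|P_u(y)-k_t(y)|\leq\rho^*\quad\text{for all }y.\label{eq:close}
\end{equation}

We next bound $P_u(0)$. The only inputs that give $Y=0$ with probability more than $\epsilon^3$ are those of the form $x=(0,z)$. In row $u$ they can appear only in inner columns, which have total probability $M/N+o(1)$. For such $x$, the AM--GM inequality gives $\Lambda_x(P_u,Q_v)\leq P_u(0)+\epsilon^3$. Using (\ref{eq:rho}) and the bound on $\kappa_x$, we get
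\[
P_u(0)\leq\epsilon^3+\Big(\frac{M}{M+1}+o(1)\Big)\big(P_u(0)+\epsilon^3\big).
\]
Hence $P_u(0)=O(\epsilon^3)$. Similarly $Q_v(0)=O(\epsilon^3)$ for inner $v$. It follows that $\Lambda_x(P_u,Q_v)=O(\epsilon^3)$ on inner cells for every $x\in\cE$.

An input $s\in\cS$ puts output probability at least $3/4$ on $\cM\setminus\{t\}$, for any $t$. By (\ref{eq:close}), $\Lambda_s(P_u,Q_v)\leq(\epsilon^{0.9}+\rho^*)^{3/2}$ on inner cells. Thus (\ref{eq:rho}) gives
\[
\rho^*=O\big(\epsilon^3+(\epsilon^{0.9}+\rho^*)^{3/2}\big)=O(\epsilon^{1.35})+o(\rho^*),
\]
so $\rho^*=O(\epsilon^{1.35})$. Substituting in (\ref{eq:close}), we obtain
\begin{equation}
P_u(y)=(1+o(1))\,k_t(y)\quad\text{for all }y\in\cM,\label{eq:leak}
\end{equation}
and the same holds for inner columns. Therefore $\Lambda_s(P_u,Q_v)\geq\epsilon^{2+o(1)}$ for $s\in\cS$. This is much larger than $\epsilon^3$, so every inner cell carries a symbol of $\cS$.

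Finally, let $u$ have type $i\in\cI$ and let $v$ have type $j\in\cJ$. Up to a term depending only on $u$ and a term depending only on $v$, the quantity $\log\Lambda_s(P_u,Q_v)$ equals $\theta\log P_u(s)+\theta\log Q_v(s)$. By (\ref{eq:leak}), this is
\[
2\theta\log\epsilon+F(i,s)+G(j,s)+o(1).
\]
Also $\log\kappa_s=\log N+o(1)$. Since $(F,G)$ is a certificate, for small $\theta$ the only maximizer in (\ref{eq:rho}) is $\tau(i,j)$. Choosing one row of each type in $\cI$ and one column of each type in $\cJ$ gives an occurrence of $\tau$. Taking logarithms in (\ref{eq:rho}) gives (\ref{eq:approx}).
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Corollary \ref{cor:shape}]
Let $\tau(i,j)=*$ on $\Omega$ and $\tau(i,j)=s_i$ elsewhere, with a separate symbol $s_i$ for each row that needs one. Put $F(i,*)=G(j,*)=0$. Let $F(i,s_{i'})$ be $0$ if $i=i'$ and $-2$ otherwise. Let $G(j,s_i)$ be $-1$ if $(i,j)\in\Omega$ and $1$ otherwise. This is a certificate, so Theorem \ref{thm:main} applies.
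\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Theorem \ref{thm:size}]
We perturb a channel with two identical receivers whose maximizers correspond to packings of rectangles. The perturbation selects the packing we want. The notation of this proof is independent of that of the previous proofs.

Put $m=n-1$, and fix $c_1,\dots,c_m>0$ with sum less than $1$. A \emph{packing} consists of a positive pmf $\pi$ on a finite set of rows, a positive pmf $\pi'$ on a finite set of columns, and pairwise disjoint rectangles $A_i\times B_i$, $1\leq i\leq m$, such that
\[
\alpha_i\beta_i=c_i,\qquad\text{where }\alpha_i=\pi(A_i),\ \beta_i=\pi'(B_i).
\]
Let $\varphi(x)=x\log x$. For $t\in\mathbb{R}^{m+1}$ with $t_0\geq0$ and $t_0+t_i\geq0$ for all $i$, define
\[
D_t=t_0+\sum_{i=1}^mt_i\beta_i\one_{A_i},\qquad\Psi_t=\E_\pi\,\varphi(D_t)+\sum_{i=1}^mt_ic_i\log\alpha_i.
\]
Here $D_t\geq0$, because the $\beta_i$ of the rectangles meeting any one row add up to at most $1$. The \emph{mirror image} of a function on packings is obtained by exchanging rows and columns. Let $\cG$ be the uniform closure of the convex cone generated by the real constants, the functions $\Psi_t$ and their mirror images.

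Given $G_1,\dots,G_k\in\cG$, call a packing \emph{optimal} if it maximizes $G_1$, maximizes $G_2$ among the maximizers of $G_1$, and so on. The next two lemmas are proved in Appendices \ref{app:real} and \ref{app:cone}.

\begin{lemma}\label{lem:real}
Let $a,b\leq n$, and suppose that every optimal packing has at least $a$ rows and at least $b$ columns. Then there are a positive irreducible channel with $n$ inputs and an input distribution for which every maximizer of (\ref{eq:T}) has $|\cU|\geq a$ and $|\cV|\geq b$.
\end{lemma}

\begin{lemma}\label{lem:cone}
For $i\neq j$ and any real $t_1,\dots,t_m$, the following functions and their mirror images belong to $\cG$:
\[
\pm\log\alpha_i,\qquad\E_\pi\Big(\sum_lt_l\beta_l\one_{A_l}\Big)^2,\qquad\frac{\pi(A_i\cap A_j)}{\alpha_j},\qquad\alpha_i-\beta_j\,\pi(A_i\cap A_j).
\]
\end{lemma}

For the \textbf{first bullet}, take $c_i=i/(mn)$ and
\[
G_1=\sum_{i<m}\frac{\pi'(B_i\cap B_{i+1})}{\beta_i},\qquad G_2=\sum_i\log\alpha_i.
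\]
There is a packing with disjoint sets $A_i$ of mass $1/m$ and nested sets $B_i$ of mass $i/n$. Hence the maximizers of $G_1$ are the packings with $B_1\subseteq\dots\subseteq B_m$. In these the $A_i$ are disjoint. So every optimal packing has $\alpha_i=1/m$ and $\beta_i=i/n$. It has at least $m$ rows. Since $0<\beta_1<\dots<\beta_m<1$ and the $B_i$ are nested, it has at least $m+1$ columns. Lemma \ref{lem:real} gives the claim.

For the \textbf{second bullet}, let $m\geq6$ and $\mathcal{R}=\{3\}\cup\{7,\dots,m\}$. We use $G_1$ to force some inclusions, $G_2$ to fix the ratios of the $\alpha_i$, and $G_3$ to fix their common scale.

\emph{The reference packing.} Fix a small $\eta>0$. Choose positive numbers $\alpha_i^*,\beta_i^*$ such that
\begin{itemize}
\item $(\alpha^*_1,\alpha^*_2,\alpha^*_4,\alpha^*_5,\alpha^*_6)$ differs from $(0.2,\,0.3,\,0.4,\,0.4,\,0)$ by less than $\eta$ in each coordinate, and $|\alpha_j^*-0.3|<\eta$ for $j\in\mathcal{R}$;
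\item $(\beta^*_1,\dots,\beta^*_6)$ differs from $(0.1,\,0.4,\,0.5,\,0.2,\,0.2,\,0.5)$ by less than $\eta$ in each coordinate;
\item $K=\alpha^*_1+\alpha^*_4+\alpha^*_5+\alpha^*_6$ lies in $(1,1+\alpha^*_6)$;
\item $K'=\beta^*_1+\beta^*_2+\sum_{j\in\mathcal{R}}\beta^*_j$ lies in $(1-\eta,1)$.
\end{itemize}
These conditions define a non-empty open set. We may therefore also require that $1,\alpha_1^*,\dots,\alpha_m^*$ are linearly independent over $\mathbb{Q}$, and that $1,\beta_1^*,\dots,\beta_m^*$ are too. Put $c_i=\alpha_i^*\beta_i^*$.

Choose sets with masses $\alpha_i^*$ and $\beta_i^*$ as follows.
\begin{itemize}
\item $A_1,A_4,A_5$ are disjoint. The set $A_2$ consists of $A_1$ and a part of $A_4$. For $j\in\mathcal{R}$, $A_j$ consists of $A_1$ and a part of $A_5$. The set $A_6$ consists of the complement of $A_1\cup A_4\cup A_5$ and a part of $A_4\setminus A_2$ of mass $K-1$.
\item $B_1$, $B_2$ and the $B_j$, $j\in\mathcal{R}$, are disjoint. The set $B_4$ consists of $B_1$ and a part of $B_3$. The set $B_5$ consists of $B_1$ and a part of $B_2$. The set $B_6$ consists of $B_2$ and a part of $B_3\setminus B_4$.
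\end{itemize}
The column sets are disjoint for all pairs within $\{1,2\}\cup\mathcal{R}$, for the pairs $\{2,4\}$ and $\{4,6\}$, and for $\{j,5\}$ with $j\in\mathcal{R}$. The row sets are disjoint for all other pairs. So the rectangles are disjoint. Since $K'<1$, we also have $\sum_ic_i<1$. We call this the reference packing.

\emph{The inclusions.} Let
\[
G_1=\sum_{j\in\{2\}\cup\mathcal{R}}\frac{\pi(A_1\cap A_j)}{\alpha_1}+\sum_{j\in\{4,5\}}\frac{\pi'(B_1\cap B_j)}{\beta_1}+\frac{\pi'(B_2\cap B_6)}{\beta_2}.
\]
Each term is at most $1$, with equality for the reference packing. So the maximizers of $G_1$ are the packings with
\[
A_1\subseteq A_j\ \ (j\in\{2\}\cup\mathcal{R}),\qquad B_1\subseteq B_4\cap B_5,\qquad B_2\subseteq B_6.
\]
In any such packing $A_1,A_4,A_5$ are disjoint, and so are the sets $B_j$, $j\in\{1,2\}\cup\mathcal{R}$.

\emph{The ratios.} If $A_i\subseteq A_j$ and $A_i\cap A_k=\emptyset$, then with $x=\alpha_i/\alpha_j$ and $x^*=\alpha_i^*/\alpha_j^*$,
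\begin{equation}
\frac{\pi(A_j\cap A_k)}{\alpha_j}+x^*\log\frac{\alpha_i}{\alpha_j}\ \leq\ 1-x+x^*\log x\ \leq\ 1-x^*+x^*\log x^*.\label{eq:pin}
\end{equation}
Equality holds throughout if and only if $A_j\setminus A_i\subseteq A_k$ and $x=x^*$. Let $G_2$ be the sum of the left side of (\ref{eq:pin}) for $(i,j,k)=(1,2,4)$ and $(1,j,5)$, $j\in\mathcal{R}$, together with its column version, in which $x^*=\beta_i^*/\beta_j^*$, for $(i,j,k)=(1,4,3)$, $(1,5,2)$ and $(2,6,3)$.

On the maximizers of $G_1$, the bound (\ref{eq:pin}) applies to each of these terms, and the reference packing attains all the bounds. So every packing that survives $G_2$ attains them too. Since $\alpha_i\beta_i=\alpha_i^*\beta_i^*$, the resulting ratio conditions give a number $s>0$ with
\[
\alpha_i=s\alpha_i^*,\qquad\beta_i=\beta_i^*/s\qquad(1\leq i\leq m).
\]
The disjointness noted above gives $K'/s\leq1$ and $s(K-\alpha_6^*)\leq1$. Hence $1-\eta<s<1/(1-\eta)$.

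We also have $\emptyset\neq B_5\setminus B_1\subseteq B_2\subseteq B_6$. So $B_6$ meets both $B_2$ and $B_5$, and $A_6$ is disjoint from $A_2\supseteq A_1$ and from $A_5$. Thus $A_1$, $A_5$ and $A_4\cup A_6$ are disjoint, and the overlap $\omega=\pi(A_4\cap A_6)$ satisfies
\begin{equation}
\omega\geq sK-1.\label{eq:overlap}
\end{equation}
The reference packing has $s=1$ and equality in (\ref{eq:overlap}).

\emph{The scale.} For a real number $\lambda$ to be chosen, let
\[
G_3=\frac{2}{\beta_4^*}(\alpha_6-\beta_4\omega)+\frac12\,\E_\pi\Big(\eta^{1/4}\frac{\beta_4}{\beta_4^*}\one_{A_4}+\eta^{-1/4}\frac{\beta_6}{\beta_6^*}\one_{A_6}\Big)^2+\lambda\log\frac{\alpha_1}{\alpha_1^*}.
\]
By Lemma \ref{lem:cone}, $G_1,G_2,G_3\in\cG$. On the packings that survive $G_2$,
\[
G_3=\Big(\frac1{s^2}-\frac2s\Big)\omega+e_1s+\frac{e_2}{s}+\lambda\log s,
\]
where $e_1=2\alpha_6^*/\beta_4^*$ and $e_2=\frac12(\eta^{1/2}\alpha_4^*+\eta^{-1/2}\alpha_6^*)$ are both $O(\sqrt\eta)$. The coefficient of $\omega$ is negative, so (\ref{eq:overlap}) gives
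\[
G_3\leq\Gamma(s):=\frac{2+K}{s}-\frac1{s^2}-2K+e_1s+\frac{e_2}{s}+\lambda\log s.
\]
On the interval $1-\eta<s<1/(1-\eta)$, the second derivative of $\Gamma$ with respect to $\log s$ is
\[
\frac{2+K}{s}-\frac4{s^2}+e_1s+\frac{e_2}{s}=-1+O(\sqrt\eta),
\]
which is negative for small $\eta$. Choose $\lambda$ so that $\Gamma'(1)=0$. Then $s=1$ is the unique maximizer of $\Gamma$ on this interval, and the reference packing attains $\Gamma(1)$.

Every optimal packing therefore has $\alpha_i=\alpha_i^*$ and $\beta_i=\beta_i^*$ for all $i$. The $n$ numbers $1,\alpha_1^*,\dots,\alpha_m^*$ are sums of row masses and are linearly independent over $\mathbb{Q}$. So there are at least $n$ rows, and likewise at least $n$ columns. Lemma \ref{lem:real} completes the proof.
\end{IEEEproof}

\appendices
\section{}\label{app:key}
Here we prove Lemma \ref{lem:key}. The normalization gives $\alpha(y),\beta(z)\leq\sqrt N$, so $\sum_u\|a_u\|$ and $\sum_v\|b_v\|$ are bounded. It also gives $\sum_{(y,z)\in\cE}\alpha(y)\beta(z)=N-\Delta_1$. Put $g=\sum_u\gamma(a_u)$ and $g'=\sum_v\gamma(b_v)$. Sum (\ref{eq:cell}) over $u,v$, bounding the subtracted maximum below by the average of its two entries:
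\[
\sum_{u,v}\max_x\Lambda_x(a_u,b_v)\leq N-\Delta_1-\Delta_2+gg'+o(1).
\]
It suffices to show that $2gg'\leq\Delta_1+\Delta_2$.

Let $\bar\alpha$ and $\bar\beta$ be the averages of $\alpha$ and $\beta$ over $\cM$. By the AM--GM inequality, $g\leq\bar\alpha$ and $g'\leq\bar\beta$. For a single vector $a$, put $S=\sum_{y\in\cM}a(y)$. Applying AM--GM to the products $a(y)a(y')$ over distinct $y,y'\in\cM$ gives
\[
M(M-1)\gamma(a)^2\leq S^2-\max_{y\in\cM}a(y)^2\leq2S\,d(a).
\]
By the Cauchy--Schwarz inequality,
\begin{equation}
g^2\leq\frac{2\bar\alpha}{M-1}\sum_ud(a_u),\qquad (g')^2\leq\frac{2\bar\beta}{M-1}\sum_vd(b_v).\label{eq:gm}
\end{equation}
This proves the last assertion of the lemma. We now consider two cases.

\emph{Case 1:} $\alpha(0)\geq\bar\beta/4$ and $\beta(0)\geq\bar\alpha/4$. By AM--GM, (\ref{eq:gm}) and $M\geq17$,
\[
\Delta_2\geq\frac{M-1}{2}\sqrt{\frac{\alpha(0)\beta(0)}{\bar\alpha\bar\beta}}\;gg'\geq2gg'.
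\]

\emph{Case 2:} One of these inequalities fails. By symmetry, assume $\alpha(0)<\bar\beta/4$. By convexity,
\begin{align*}
\Delta_1&\geq\tfrac12\big[M(\bar\alpha-\beta(0))^2+(\beta(0)-\alpha(0))^2+M(\bar\beta-\alpha(0))^2\big]\\
&\geq\tfrac14(\bar\alpha-\alpha(0))^2+\tfrac{9M}{32}\bar\beta^2.
\end{align*}
On the other hand,
\[
2gg'\leq2(\bar\alpha-\alpha(0))\bar\beta+2\alpha(0)\bar\beta\leq\tfrac14(\bar\alpha-\alpha(0))^2+\tfrac92\bar\beta^2.
\]
Since $9M/32\geq9/2$, we get $2gg'\leq\Delta_1$.

\section{}\label{app:real}
Here we prove Lemma \ref{lem:real}.

\emph{The unperturbed channel.} Let $\cX=\mathcal{Y}=\{0,\dots,m\}$, put $c_0=1-\sum_{i\geq1}c_i$, and write $c=(c_0,\dots,c_m)$. Define the input distribution and the channel to $Y$ through the joint pmf
\[
p_{XY}(x,0)=\frac{c_x}{2}\quad(0\leq x\leq m),\qquad p_{XY}(i,i)=\frac1{2m}\quad(1\leq i\leq m).
\]
This channel is irreducible. Give $Z$ the same channel. By the standard identity for identical receivers, the objective is
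\[
\Phi_0=I(X;Y)-I(X;Y|UV)-I(U;V|Y).
\]
The value $I(X;Y)$ is attained by $U=X$ with $V$ constant. So $p(u,v|x)$ is a maximizer if and only if $X=\xi(U,V)$ for some $\xi$, and $U,V$ are independent given $Y$.

Given $Y=0$, the input has pmf $c$, which has full support. Independence given $Y=0$ therefore says that
\begin{equation}
p(u,v|x)=\pi(u)\pi'(v)\,\one[\xi(u,v)=x]/c_x\label{eq:packing}
\end{equation}
for some positive pmfs $\pi$ on $\cU$ and $\pi'$ on $\cV$. Given $Y=i\geq1$, the input is $i$, and independence then says that $\xi^{-1}(i)$ is a rectangle. Thus (\ref{eq:packing}) identifies the maximizers of $\Phi_0$ with the packings.

\emph{Perturbations.} For a non-negative vector $\ell$ on $\cX$, put $\ell_U(u)=\sum_x\ell(x)p(u|x)$ and
\[
\mathcal{H}(\ell)=\varphi\Big(\sum_x\ell(x)\Big)-\sum_u\varphi(\ell_U(u)).
\]
This function is homogeneous of degree one in $\ell$, and $H(U|Y)=\sum_y\mathcal{H}(p_{XY}(\cdot,y))$.

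For $t$ as in the definition of $\Psi_t$, the vector $\ell^t=t_0c+\sum_{i\geq1}t_ic_i\delta_i$ is non-negative. Add a new output of $Y$ whose column in $p_{XY}$ is $\epsilon\ell^t$. Replace column $0$ by $(\frac12-\epsilon t_0)c$, and column $i$ by $(\frac1{2m}-\epsilon t_ic_i)\delta_i$. For small $\epsilon>0$ this is a joint pmf with the same input distribution. Since $\Phi=H(UV)-H(U|Y)-H(V|Z)$, the objective increases by exactly $\epsilon$ times
\begin{equation}
t_0\mathcal{H}(c)+\sum_{i\geq1}t_ic_i\mathcal{H}(\delta_i)-\mathcal{H}(\ell^t).\label{eq:gen}
\end{equation}
This is a continuous function of $p(u,v|x)$.

On a packing, $c_U=\pi$, $(\delta_i)_U=\pi\one_{A_i}/\alpha_i$ and $\ell^t_U=\pi D_t$. The terms of (\ref{eq:gen}) containing $\log\pi(u)$ cancel, leaving $\Psi_t$ plus a constant. Modifying $Z$ instead gives the mirror image, and the effects of several modifications add. Hence, for any finite positive combination $G$ of these functions and all small $\epsilon$, there is a channel with objective $\Phi_0+\epsilon\widetilde G$. Here $\widetilde G$ is continuous, does not depend on $\epsilon$, and equals $G$ plus a constant on packings.

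\emph{Selection.} Let $\mathcal{P}$ be the compact set of all $p(u,v|x)$ on two fixed alphabets of size $2^m\geq n$, with unused values allowed. Let $\mathcal{B}\subset\mathcal{P}$ be the closed set on which $U$ takes fewer than $a$ values or $V$ takes fewer than $b$ values. The packings in $\mathcal{P}$ form a compact set, on which all functions in $\cG$ are continuous. Merging rows that belong to exactly the same sets $A_i$ changes no function in $\cG$, and the same is true for columns. So a packing that is optimal within $\mathcal{P}$ is optimal among all packings, and lies outside $\mathcal{B}$.

We use the following elementary fact. If $f$ and $g$ are continuous on a compact set, then every limit point, as $\epsilon\downarrow0$, of maximizers of $f+\epsilon g$ maximizes $g$ among the maximizers of $f$. So if a closed set contains no point of the latter kind, it contains no maximizer of $f+\epsilon g$ for small $\epsilon$.

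Apply this first to $G_{k-1}$ and $G_k$, on the packings that survive the earlier functions, and then repeat. We obtain one function $G\in\cG$ none of whose maximizing packings is in $\mathcal{B}$. By compactness, this property survives a small uniform change of $G$. We may thus assume that, up to a constant, $G$ is a finite positive combination of the functions $\Psi_t$ and their mirror images.

One more application, to $\Phi_0+\epsilon\widetilde G$, gives an irreducible channel with
\begin{equation}
\max_{\mathcal{B}}\Phi<\max_{\mathcal{P}}\Phi.\label{eq:gap}
\end{equation}
The objective is jointly continuous in the channel and in $p(u,v|x)\in\mathcal{P}$. So we can make all transition probabilities positive while keeping (\ref{eq:gap}) and irreducibility.

\emph{Arbitrary alphabets.} Suppose that some maximizer of (\ref{eq:T}) for this channel has $|\cU|<a$. We reduce $V$ by the argument of \cite{GA}. Fix $p(u,x|v)$, and let $p(v)$ range over the polytope on which $p(x)$ is preserved. On this polytope
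\[
\Phi=H(Y)+H(Z)+H(U|V)-H(Z|V)-H(UY)
\]
is convex, so it is maximized at a vertex. A vertex has at most $n$ non-zero entries. This produces a point of $\mathcal{B}$ with value $T(p(x))$, contradicting (\ref{eq:gap}). The case $|\cV|<b$ is symmetric.

\section{}\label{app:cone}
Here we prove Lemma \ref{lem:cone}. All packings satisfy $c_i\leq\alpha_i,\beta_i\leq1$, so the error terms below are uniform. Also, $\E_\pi[\beta_i\one_{A_i}]=c_i$ is a constant.

Take $t_0=1$, $t_i=\pm\epsilon$ and all other entries zero. Then $\Psi_t/\epsilon\to\pm c_i(1+\log\alpha_i)$ as $\epsilon\downarrow0$. Hence $\pm\log\alpha_i\in\cG$. It follows that $\pm\log\beta_i\in\cG$, and that $\E_\pi\varphi(D_t)\in\cG$ for every admissible $t$.

Next, let $Q=\sum_lt_l\beta_l\one_{A_l}$ with arbitrary real $t_l$. For small $\epsilon$, the function $1+\epsilon Q$ is of the form $D_{t'}$ with $t'$ admissible, and
\[
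\E_\pi\varphi(1+\epsilon Q)=\epsilon\,\E_\pi Q+\tfrac12\epsilon^2\,\E_\pi Q^2+O(\epsilon^3).
\]
Since $\E_\pi Q$ is a constant, $\E_\pi Q^2\in\cG$.

Finally, let $Q$ be either $\beta_j\one_{A_j}$ or $1-\beta_j\one_{A_j}$. In both cases $0\leq Q\leq1$, $\E_\pi Q$ is a constant, and $\beta_i\one_{A_i}+\epsilon Q$ is of the form $D_t$ with $t$ admissible. Treating $A_i$ and its complement separately gives
\[
\E_\pi\varphi(\beta_i\one_{A_i}+\epsilon Q)=c_i\log\beta_i+\epsilon\log(1/\epsilon)\big(\E_\pi[Q\one_{A_i}]-\E_\pi Q\big)+O(\epsilon).
\]
Subtract $c_i\log\beta_i$, divide by $\epsilon\log(1/\epsilon)$, and let $\epsilon\downarrow0$. This shows that $\E_\pi[Q\one_{A_i}]\in\cG$. The two choices of $Q$ give $c_j\,\pi(A_i\cap A_j)/\alpha_j$ and $\alpha_i-\beta_j\pi(A_i\cap A_j)$. The mirror images follow by symmetry.

\begin{thebibliography}{9}
\bibitem{Marton} K. Marton, ``A coding theorem for the discrete memoryless broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 25, pp. 306--311, 1979.
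\bibitem{GA} A. A. Gohari and V. Anantharam, ``Evaluation of Marton's inner bound for the general broadcast channel,'' arXiv:0904.4541, 2009.
\bibitem{HLL} M. Huang, Yanxiao Liu and Yi Liu, ``Sub-optimality of Marton's inner bound for the two-receiver broadcast channel,'' arXiv:2608.19869, 2026.
\bibitem{GEA} A. A. Gohari, A. El Gamal and V. Anantharam, ``On Marton's inner bound for the general broadcast channel,'' arXiv:1006.5166, 2010; journal version in \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 7, pp. 3748--3762, 2014.
\bibitem{GNA} A. Gohari, C. Nair and V. Anantharam, ``On Marton's inner bound for broadcast channels,'' arXiv:1202.0898, 2012.
\bibitem{GLN} A. Gohari, Yi Liu and C. Nair, ``A conjecture regarding the optimizers of Marton's inner bound for the two-receiver broadcast channel,'' in \emph{Proc. IEEE ISIT}, 2025.
\bibitem{LH} Yanxiao Liu and M. Huang, ``Counterexamples to the Markovity conjecture for the two-receiver broadcast channel,'' arXiv:2608.13170, 2026.
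\bibitem{NWG} C. Nair, Z. V. Wang and Y. Geng, ``An information inequality and evaluation of Marton's inner bound for binary input broadcast channels,'' arXiv:1001.1468, 2010.
\bibitem{AGN} V. Anantharam, A. Gohari and C. Nair, ``On the evaluation of Marton's inner bound for two-receiver broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, no. 3, pp. 1361--1371, 2019.
\end{thebibliography}

\end{document}
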